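# Federated Machine Learning under Arbitrary Uplink Bit Errors: A Sharp Threshold for Dimension-Free Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convergence bounds for quantized federated machine learning (FL) over unreliable links usually retain an error floor or rely on a statistical error model. We assume only that at most a fraction $\epsilon_n$ of the uplink bits of client $n$ is flipped during training, in any pattern. The losses are smooth and lower bounded, local gradients are exact, and the downlink is perfect. Let $\Gamma=2\sum_n\epsilon_n+\max_n\epsilon_n$. If $\Gamma<1$, a deterministic scheme sending one bit per model parameter per round reaches squared gradient norm $O(1/T)$ in $T$ rounds, with no floor and no bound on data heterogeneity. If $\Gamma>1$, every scheme has a worst-case floor once the model dimension is large compared with the logarithm of the number of transmitted bits. If in addition some $\epsilon_n<1/3$, the optimal coefficient of the squared heterogeneity in this floor is of the order of the squared mean bit error rate. For $N$ equally reliable links, the threshold is $1/(2N+1)$. The schemes are not computationally efficient.**

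***Index Terms*—Federated machine learning, bit error rate, quantization, coding with feedback, convergence analysis.**

## I. Introduction

In federated machine learning (FL), clients train a common model by repeatedly sending updates to a server [2]. Over wireless links the updates are quantized, and some bits arrive flipped. Kandelusy, Brinton and Kim [1] asked at which bit error rates (BERs) such updates remain useful. For smooth non-convex losses and a perfect downlink, they bounded the average squared gradient norm of quantized *FedAvg* with participation control [1, Eq. (25)]. Their bound contains a heterogeneity term, a quantization term and a BER term, none of which decays with the number of rounds.

Other analyses use a model of the errors. Independent bit flips are assumed in [3], and polar-coded transmission is analyzed in [4]. In [5], a known Gaussian channel and an auxiliary error-free link are used to produce unbiased gradients. A BER alone gives much less information. Fading creates long bursts, and errors after nonlinear detection may depend on the transmitted data. Byzantine-robust learning allows arbitrary corrupted messages, but the analyses restrict when they occur. The faulty clients are fixed in [6], follow Markov chains in [7], and change identity a limited number of times in [8].

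The closest earlier results come from coding theory. Berlekamp [9] showed that one binary link with feedback tolerates any fraction of worst-case errors below $1/3$, and no larger fraction; see also [10]. Gupta, Guruswami and Zhang [11] reached this limit with a constant number of feedback rounds. Feedback has also been studied for list decoding [12] and two-party protocols [13]. Jain, Kalai and Lewko [14] and Hoza and Schulman [15] considered networks with a separate error budget for each party or link. For a star with $N$ clients and noise in both directions, [15] tolerates a per-link error rate of order $1/N$ with an $O(N)$ slowdown. It also shows that this order is optimal for polynomial-query black-box simulations. These works do not give the exact tolerable region, and they do not limit schemes designed specifically for optimization.

We determine what BERs alone can guarantee when the downlink is perfect. Let $\epsilon_n$ bound the BER of link $n$, and put

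$$\Gamma=2\sum_{n=1}^N\epsilon_n+\max_n\epsilon_n,\qquad \bar\epsilon=\frac1N\sum_{n=1}^N\epsilon_n. \tag{1}$$

For smooth, lower-bounded losses, our contributions are the following.

- **Coding Scheme:** If $\Gamma<1$, every client–server protocol can be simulated without error. Provided its messages are at least one round long, the slowdown depends only on $1-\Gamma$, and not on $N$ (Lemma 2).
- **Convergence Analysis:** If $\Gamma<1$, a coded scheme removes all three floors of [1] and converges at the $O(1/T)$ rate of error-free gradient descent (Theorem 1). For any $\Gamma$, the floor is $O(\bar\epsilon^2\mathcal D^2)$, provided that some $\epsilon_n<1/3$ and the local gradients are within $\mathcal D$ of their mean (Theorem 2).
- **Converse:** If $\Gamma>1$, no scheme avoids a floor in high dimension, and the coefficient $\bar\epsilon^2$ of $\mathcal D^2$ cannot be improved by more than an absolute constant (Theorem 3 and Corollary 1).

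## II. System Model

Norms are Euclidean and $(x)_+=\max\{x,0\}$. The letters $C$ and $c$ denote positive absolute constants that may change between statements.

### A. Federated Machine Learning

Client $n$ holds a loss $F_n:\mathbb R^Z\to\mathbb R$ and can evaluate its gradient. Starting from a common model $\boldsymbol w^0$, the server seeks a near-stationary point of

$$F(\boldsymbol w)=\frac1N\sum_{n=1}^NF_n(\boldsymbol w).$$

After $T$ rounds it outputs a model $\hat{\boldsymbol w}$, whose quality is $\|\nabla F(\hat{\boldsymbol w})\|^2$. The time average used in [1] corresponds to outputting a uniformly random iterate.

### B. Quantized transmission with arbitrary bit errors

We represent each cluster of [1], together with its fusion rule, by one binary link. In each round, every client sends $B$ bits on its own link. In [1], $B$ is a fixed multiple of $Z$.

The downlink is error-free and has no rate limit. The bits of client $n$ may therefore depend on $F_n$ and on everything the server received in earlier rounds. A *scheme* consists of these encoding rules and an output rule. It may be randomized and may use all numerical parameters of the problem.

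Fix $\epsilon_1,\dots,\epsilon_N\in[0,1/2]$. An error pattern is *admissible* if, for every $n$, at most $\epsilon_nBT$ bits are flipped on link $n$. An admissible error process always produces such a pattern. It may depend on the losses, the transmitted bits and the random bits of the scheme.

### C. Participation control

The budget of a link refers to all its $BT$ bit slots. The server may ignore any link in any round, so participation rules such as the BER threshold of [1] are special cases of our schemes. In our converse, the schedule of unreliable links is fixed in advance and may be known to everyone.

## III. Convergence Analysis

We first treat bit errors and quantization separately. We then state the assumptions and derive the bounds.

### A. Preliminaries

*1) BER effect:* Consider one link with feedback. Given the received string, let $e(x)$ be the fraction of positions in which it differs from what a sender holding message $x$ would have sent under the same feedback. For the true message, $e(x)$ is the actual error fraction.

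**Lemma 1:** Let $1/\delta\ge200$ be an integer, and let $b\ge1$ and $\ell\ge4b/\delta^2$. There is a code for $b$-bit messages that uses $\delta^{-4}$ blocks of $\ell$ bits, with feedback after each block, such that for every received string:

(a) $e(x)+e(x')\ge\frac23-3\delta$ whenever $x\ne x'$;

(b) fewer than $1/\delta$ messages satisfy $e(x)<\frac12-2\delta$.

*Proof:* See Appendix A.

Part (a) implies the known unique-decoding radius $1/3$ of [9], [11], and part (b) is list decoding up to radius $1/2$. We need both properties from a single code.

Next, consider an error-free protocol with $K$ steps, in each of which every client sends a $b$-bit symbol. A *node* is a sequence of at most $K$ tuples from $(\{0,1\}^b)^N$. The empty sequence is the root, and sequences of length $K$ are leaves. A *strategy* $\varphi_n$ assigns a symbol to every non-leaf node. A *profile* $\varphi=(\varphi_1,\dots,\varphi_N)$ determines a root-to-leaf path, on which node $v$ is extended by $(\varphi_1(v),\dots,\varphi_N(v))$.

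**Lemma 2:** Suppose that $\Gamma<1$ and $T\ge C(1-\Gamma)^{-11}K\lceil b/B\rceil$. There is a deterministic scheme, in which client $n$ is given only $\varphi_n$, that lets the server recover the path of $\varphi$ for every profile and every admissible error pattern.

*Proof:* See Appendix B.

*2) Gradient quantization effect:* We quantize gradient differences, as in [16], [17]. Fix $g>0$. By volume comparison, the ball of radius $4g$ in $\mathbb R^Z$ contains a $g$-net $\mathcal A$ with $|\mathcal A|\le9^Z$. We index $\mathcal A$ by $4Z$-bit strings, allowing repetitions. Let $\mathrm Q(\boldsymbol x)$ be a point of $\mathcal A$ nearest to the projection of $\boldsymbol x$ onto that ball. Then

$$\|\boldsymbol x-\mathrm Q(\boldsymbol x)\|\le(\|\boldsymbol x\|-4g)_++g. \tag{2}$$

A *tracker* of vectors $\boldsymbol v^1,\boldsymbol v^2,\dots$ is a sequence $\boldsymbol h^0=0$, $\boldsymbol h^k=\boldsymbol h^{k-1}+\boldsymbol a^k$ with $\boldsymbol a^k\in\mathcal A$. The symbol $\boldsymbol a^k$ is *correct* if it equals $\mathrm Q(\boldsymbol v^k-\boldsymbol h^{k-1})$.

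**Lemma 3:** Suppose that $\|\boldsymbol v^k-\boldsymbol v^{k-1}\|\le g$ for $k\ge2$ and at most $s$ symbols are incorrect. Then, for all but at most $7s$ indices $k$,

$$\|\boldsymbol v^k-\boldsymbol h^k\|\le g+(\|\boldsymbol v^1\|-kg)_+ .$$

*Proof:* Put $\boldsymbol v^0=\boldsymbol v^1$ and $x_k=(\|\boldsymbol v^k-\boldsymbol h^k\|-g)_+$. By (2), a correct symbol gives $x_k\le(x_{k-1}-2g)_+$. Any symbol gives $x_k\le x_{k-1}+5g$.

Let $y_0=0$. Set $y_k=(y_{k-1}-1)_+$ at correct symbols and $y_k=y_{k-1}+6$ otherwise. Induction gives $x_k\le(\|\boldsymbol v^1\|-kg)_++gy_k$. An index with $y_k>0$ is either one of at most $s$ increases or one of at most $6s$ decreases. ∎

### B. Assumptions

**Assumption 1:** There is a number $\underline F$ with $F_n\ge\underline F$ for all $n$, and $F(\boldsymbol w^0)-\underline F\le\Delta$, where $\Delta>0$.

**Assumption 2:** Each $\nabla F_n$ is $L$-Lipschitz, where $L>0$.

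**Assumption 3:** $\|\nabla F_n(\boldsymbol w)-\nabla F(\boldsymbol w)\|\le\mathcal D_n$ for all $n$ and $\boldsymbol w$.

These correspond to the three assumptions of [1]. We use smoothness in its usual two-sided form, whereas [1] displays only the resulting upper quadratic inequality. No bound on the gradients themselves is needed.

### C. Convergence Bound

Fix an integer $K\ge2$, and put $g=\sqrt{L\Delta/K}$ and $I=\{K+1,\dots,2K\}$. Given gradient estimates $\boldsymbol d^k$, we use

$$\boldsymbol w^1=\dots=\boldsymbol w^{K+1}=\boldsymbol w^0,\qquad \boldsymbol w^{k+1}=\boldsymbol w^k-\frac gL\frac{\boldsymbol d^k}{\|\boldsymbol d^k\|}\quad(k>K), \tag{3}$$

with no move when $\boldsymbol d^k=0$. Let $\boldsymbol h_n^k$ be a tracker of $\nabla F_n(\boldsymbol w^k)$. These gradients change by at most $g$ per step. If the tracker has at most $s_n$ incorrect symbols, Lemma 3 gives

$$\|\boldsymbol h_n^k-\nabla F_n(\boldsymbol w^k)\|\le\rho_n:=g+(\|\nabla F_n(\boldsymbol w^0)\|-Kg)_+ \tag{4}$$

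for all but at most $7s_n$ indices $k\in I$.

**Lemma 4:** Under Assumptions 1 and 2, $\frac1N\sum_n\rho_n\le\frac32g$. Moreover, for arbitrary estimates $\boldsymbol d^k$,

$$\frac1K\sum_{k\in I}\|\nabla F(\boldsymbol w^k)\|\le\frac32g+\frac2K\sum_{k\in I}\|\boldsymbol d^k-\nabla F(\boldsymbol w^k)\|. \tag{5}$$

If Assumption 3 also holds, then $\rho_n\le g+\mathcal D_n$.

*Proof:* Smoothness gives $\|\nabla F_n(\boldsymbol w^0)\|^2\le2L(F_n(\boldsymbol w^0)-\underline F)$, whose mean over $n$ is at most $2Kg^2$. The first claim follows from $(x-y)_+\le x^2/(4y)$. The last follows from $\|\nabla F(\boldsymbol w^0)\|\le g\sqrt{2K}\le Kg$.

For $k\in I$, smoothness and (3) give

$$F(\boldsymbol w^{k+1})\le F(\boldsymbol w^k)-\frac gL\Big(\|\nabla F(\boldsymbol w^k)\|-2\|\boldsymbol d^k-\nabla F(\boldsymbol w^k)\|\Big)+\frac{g^2}{2L}.$$

This also holds when $\boldsymbol d^k=0$. Summing over $I$ and using $L\Delta=Kg^2$ proves (5). ∎

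**Theorem 1 (no floor):** Let Assumptions 1 and 2 hold, and let $\Gamma<1$. For all $Z$, $B$ and $T$, there is a deterministic scheme such that, for every admissible error pattern,

$$\|\nabla F(\hat{\boldsymbol w})\|^2\le\frac{C\lceil Z/B\rceil}{(1-\Gamma)^{11}}\cdot\frac{L\Delta}{T}. \tag{6}$$

*Proof:* Consider the $2K$-step protocol in which every client sends its correct tracker symbol, and (3) is run with $\boldsymbol d^k=\frac1N\sum_n\boldsymbol h_n^k$. Any sequence of earlier symbols determines the trackers and the current model, so the strategies are defined at every node.

Take the largest $K$ for which Lemma 2 applies to this protocol with $b=4Z$. If $K<2$, output $\boldsymbol w^0$; then $\|\nabla F(\boldsymbol w^0)\|^2\le2L\Delta$ implies (6).

Otherwise the server recovers the error-free execution. By (4) and Lemma 4, every $\boldsymbol d^k$ with $k\in I$ has error at most $\frac32g$. The right side of (5) is therefore at most $\frac92g$. Output the $\boldsymbol w^k$, $k\in I$, with the smallest $\|\boldsymbol d^k\|$. Its gradient norm is at most $\frac92g+3g$. Substituting $g^2=L\Delta/K$ proves (6). ∎

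**Theorem 2 (small floor for any $\Gamma$):** Let Assumptions 1–3 hold. Index the clients so that $\epsilon_1=\min_n\epsilon_n$, and suppose $\epsilon_1<1/3$. For all $Z$, $B$ and $T$, there is a deterministic scheme such that, for every admissible error pattern,

$$\|\nabla F(\hat{\boldsymbol w})\|^2\le\frac{C\lceil Z/B\rceil}{(1-3\epsilon_1)^{11}}\cdot\frac{L\Delta}{T}+C\Big(\frac1N\sum_{n=1}^N\epsilon_n(\mathcal D_n+\mathcal D_1)\Big)^2. \tag{7}$$

*Proof:* See Appendix C.

**Theorem 3 (converse):** Let $\Gamma>1$, let $L,\Delta,\mathcal D>0$, and put $\nu=\min\{N,2/\bar\epsilon\}$. There is a $T_0$, depending only on $(\epsilon_1,\dots,\epsilon_N)$, such that the following holds whenever $T\ge T_0$ and $Z\ge20\nu\log_2(2NBT)$. For every scheme, possibly randomized, there are losses satisfying Assumptions 1–3 with $\mathcal D_n=\mathcal D$, and an admissible error process, for which

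$$\mathbb E\|\nabla F(\hat{\boldsymbol w})\|^2\ge c\,\bar\epsilon^{\,2}\min\{\mathcal D^2,\;64^{-\nu}L\Delta\}. \tag{8}$$

If $\sum_n\epsilon_n>1/2$, the errors can be chosen independently of the losses, the transmitted bits and the randomness of the scheme.

*Proof:* See Appendix D.

To compare the theorems, fix the BERs and take $B=Z$ and $\mathcal D_n=\mathcal D$. Call $\kappa\ge0$ *attainable* if there is a finite $A$ such that, for all $Z,T,L,\Delta,\mathcal D$, some scheme guarantees

$$\mathbb E\|\nabla F(\hat{\boldsymbol w})\|^2\le A\frac{L\Delta}{T}+\kappa\mathcal D^2$$

for all losses satisfying Assumptions 1–3 and all admissible error processes. Let $\kappa^*$ be the infimum of the attainable values.

**Corollary 1:** If $\Gamma<1$, then $\kappa^*=0$. If $\Gamma>1$, then $\kappa^*\ge c\bar\epsilon^2$. If $\Gamma>1$ and $\min_n\epsilon_n<1/3$, then

$$c\,\bar\epsilon^{\,2}\le\kappa^*\le C\,\bar\epsilon^{\,2}.$$

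*Proof:* The upper bounds are (6) and (7). For the lower bound, take $\mathcal D^2=64^{-\nu}L\Delta$ in (8) and let $T\to\infty$. For each $T$, choose $Z=B$ large enough for Theorem 3. ∎

## IV. Discussion

The two parts of $\Gamma$ have different origins. A link with budget $\epsilon_n$ can deliver pure noise for a fraction $2\epsilon_n$ of the training time. If each client needs information from the preceding one, these delays add up. The last client must then convey its answer, which takes a fraction $3\epsilon_n$ of the time by Berlekamp's bound.

For equal BERs, the threshold is $\epsilon=1/(2N+1)$. It equals $1/11$ for the five clusters simulated in [1]. Consequently, no positive per-link participation threshold that is independent of $N$ can guarantee floor-free convergence under arbitrary errors. Above the threshold, Theorem 2 still multiplies the heterogeneity floor by $O(\bar\epsilon^2)$ and has no quantization floor. The heterogeneity term of [1] remains even when there are no errors.

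The upper bounds concern new coded schemes rather than unmodified *FedAvg*. They use exhaustive search and substantial feedback, and their constants are large and unoptimized. The converse uses bursts, so it is not a limit for independent, identically distributed errors.

## V. Conclusion

With a perfect downlink and arbitrary uplink errors, $\Gamma=1$ separates dimension-free $O(1/T)$ convergence from an unavoidable floor. Above this threshold, the optimal floor coefficient is $\Theta(\bar\epsilon^2)$ whenever some link has BER below $1/3$. We have not settled the boundary $\Gamma=1$, or the floor when all BERs are at least $1/3$. The joint dependence of the floor on $\mathcal D$ and $L\Delta$ when $\mathcal D^2\gg64^{-\nu}L\Delta$ also remains open.

## Appendix A: Proof of Lemma 1

As in [11], we combine list decoding with a game on a bounded number of candidates. We play this game by exponential weights [18]. Write bits as $\pm1$, and let $\bar y$ be the mean of a block $y$.

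*Biased codebooks.* For each $\theta\in[-1,1]$, there is a map $\mathcal C_\theta:\{0,1\}^b\to\{\pm1\}^\ell$ such that, for every $y\in\{\pm1\}^\ell$, fewer than $4/\delta^2$ messages satisfy

$$\langle\mathcal C_\theta(x),y\rangle/\ell>\theta\bar y+\delta. \tag{9}$$

To see this, draw all entries independently with mean $\theta$. By Hoeffding's inequality, (9) has probability at most $\exp(-\delta^2\ell/2)$ for each $x$ and $y$. Since $2^b\le\exp(\delta^2\ell/4)$, the probability of failure is at most

$$2^\ell\big(2^b\exp(-\delta^2\ell/2)\big)^{4/\delta^2}\le2^\ell\exp(-\ell)<1.$$

*The code.* There are $R=\delta^{-4}$ blocks and $5\delta^{-6}$ *slots*, all initially free. Before block $r$, every slot $i$ is given a value $s_r(i)$, chosen below. Occupied slots have values $\pm1$, and all free slots share one value $\theta_r\in[-1,1]$.

A message occupying slot $i$ is sent as the constant block $s_r(i)$. Any other message $x$ is sent as $\mathcal C_{\theta_r}(x)$. After $y_r$ is received, every message without a slot that satisfies (9), with $\theta=\theta_r$ and $y=y_r$, permanently occupies its own free slot. At least $\delta^{-6}$ slots remain free at the end.

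Match a message with the slot it finally occupies or, if there is none, with any slot that remains free. Then

$$1-2e(x)\le\frac1R\sum_{r=1}^Rs_r(i)\bar y_r+\delta+\frac2R. \tag{10}$$

Indeed, the left side is the mean normalized correlation between the sent and received blocks. That correlation is at most $s_r(i)\bar y_r+\delta$ in every block, except possibly the one in which the slot is acquired. There the excess is at most $2$.

*Choice of the values.* Let $\mathcal S$ be the family of slot sets of size $2$ or $1/\delta$. For $S\in\mathcal S$, define

$$a(S)=\frac{\min\{|S|,3\}}{3|S|},\qquad u_r(S)=\frac{\bar y_r}{|S|}\sum_{i\in S}s_r(i)-a(S).$$

Before block $r$, let $p$ be the probability distribution on $\mathcal S$ proportional to $\exp\big(\frac\delta2\sum_{r'<r}u_{r'}(S)\big)$. Put $\mu(i)=\sum_{S\ni i}p(S)/|S|$.

The masses $\mu(i)$ are positive, sum to $1$, and are at most $1/2$. Any three of them sum to at most $3\mathbb E_pa$. Hence the third largest mass, $\mu_{(3)}$, is at most $\mathbb E_pa$.

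Process the slots in decreasing order of mass. Give the first the sign $+1$. Give each later slot the sign opposite to the running signed sum, choosing arbitrarily when that sum is zero. Since the first mass is at most $1/2$, the sum eventually becomes nonpositive. If this happens at the second slot, the sum is zero; otherwise it is at least $-\mu_{(3)}$. From then on it stays in $[-\mu_{(3)},\mu_{(3)}]$.

Finally, replace the signs of the free slots by their $\mu$-weighted mean $\theta_r$. This preserves the signed sum. Thus, whatever block is received,

$$\mathbb E_pu_r=\bar y_r\sum_i\mu(i)s_r(i)-\mathbb E_pa\le0.$$

*Conclusion.* Since $u_r\in[-4/3,1]$, Hoeffding's lemma gives $\mathbb E_p\exp(\delta u_r/2)\le\exp(\delta^2/4)$. Multiplying over the blocks gives

$$\sum_{S\in\mathcal S}\exp\Big(\frac\delta2\sum_ru_r(S)\Big)\le|\mathcal S|\exp(R\delta^2/4).$$

We have $|\mathcal S|\le(5\delta^{-6})^{1/\delta}$, and $4\ln(5\delta^{-6})\le1/\delta$ for $1/\delta\ge200$. Therefore every $S\in\mathcal S$ satisfies

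$$\sum_ru_r(S)\le2\delta^{-2}\ln(5\delta^{-6})+\delta R/2\le\delta R.$$

Any $2$ or $1/\delta$ distinct messages can be matched with distinct slots, forming a set $S\in\mathcal S$. By (10), their mean value of $1-2e(x)$ is at most $a(S)+3\delta$. For pairs, $a(S)=1/3$, which gives (a). For sets of size $1/\delta$, $a(S)=\delta$, which gives (b). ∎

## Appendix B: Proof of Lemma 2

The server explores several candidate paths and separates them with check symbols. Passing through list decoding follows [19]. The checks are a weak form of Schulman's tree codes [20], and the weighted probing is related to noisy search in graphs [21].

Put

$$\delta=\frac1{\lceil200/(1-\Gamma)\rceil},\qquad q=\frac2{\delta^2},\qquad b_1=q(b+1),\qquad b_2=\frac{2b_1+2}{\delta}.$$

In each *epoch*, every client sends a $b_1$-bit *report* and a $b_2$-bit *check* as one message of the code of Lemma 1. Each block occupies $\lceil4(b_1+b_2)/(\delta^2B)\rceil$ rounds. An epoch thus takes $O(\delta^{-9}\lceil b/B\rceil)$ rounds. Let $J$ be the number of complete epochs in $T$ rounds. The hypothesis on $T$ ensures $J\ge K/\delta^2$.

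*Step 1: Checks.* The check in epoch $t$ is a fixed function $H_t$ of the client's first $t$ reports. We choose these functions with the following property: if two report sequences first differ in epoch $t_0$, their checks agree in at most $\delta J$ of the epochs $t_0,\dots,J$.

For independent uniformly random functions, a given pair violates this with probability at most $2^J2^{-b_2\delta J}$. There are at most $2^{2b_1J}$ pairs, so the total failure probability is at most $2^{-J}$. Suitable functions therefore exist.

*Step 2: A short joint list.* In a given epoch, let $e_n$ be the function of Lemma 1 on link $n$. Call a message tuple $(x_1,\dots,x_N)$ *light* if

$$\sum_ne_n(x_n)<\tfrac12-2\delta.$$

Two light tuples cannot differ in two coordinates. Otherwise, Lemma 1(a) would make their combined sum at least $\frac43-6\delta>1$. It follows that all light tuples agree outside a single coordinate. By Lemma 1(b), there are fewer than $1/\delta$ of them.

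*Step 3: Exploration.* The server maintains a subtree $V$ of the protocol tree, with positive node weights of total $W$. Initially $V$ is the root, with weight $1$. The clients can follow this state through the downlink. Each epoch proceeds as follows.

1. The server picks $P\subseteq V$, containing the root, such that $|P|\le q$ and every component of $V\setminus P$ has weight at most $W/q$.
2. For each $v\in P$, client $n$ reports $\varphi_n(v)$, or zero if $v$ is a leaf. It also reports whether it *approves* $v$, meaning that all its symbols on the path to $v$ agree with $\varphi_n$. The report is padded to $b_1$ bits.
3. For each light tuple, the server takes a deepest $v\in P$ approved by all reports in that tuple. It skips the tuple if there is no such node or if $v$ is a leaf. Otherwise, let $v'$ be the child of $v$ given by the reported symbols. If $v'\notin V$, it is scheduled for insertion. If $v'\in V\setminus P$, its component is marked.
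4. The weight of each marked node is doubled once. All weights are then multiplied by $1-\delta$. Finally, the scheduled nodes are inserted with weight $1$.

To find $P$, repeatedly select a deepest node whose remaining subtree weighs more than $W/q$, and remove that subtree from consideration. Fewer than $q$ nodes are selected. Adding the root gives a valid $P$.

By Step 2, the new total weight is at most

$$(1-\delta)\Big(1+\frac1{\delta q}\Big)W+\frac1\delta\le\Big(1-\frac\delta2\Big)W+\frac1\delta.$$

Hence $W\le2/\delta^2$ at all times.

*Step 4: Delaying a path requires errors.* Fix all received bits and any profile $\varphi$, not necessarily the true one. The *charge* of $\varphi_n$ in an epoch is the value of $e_n$ at the message that $\varphi_n$ would have produced. The *frontier* of $\varphi$ is the deepest node of its path that lies in $V$. We claim that if the frontier is not a leaf after $\tau$ epochs, then

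$$\text{the total charge of }\varphi\text{ in these epochs is at least }\tau/2-4\delta J. \tag{11}$$

Consider an epoch in which the messages of $\varphi$ form a light tuple. The nodes approved by all its reports are exactly those of $P$ on its path. If the frontier lies in $P$, it advances. Otherwise, it lies in the component of the child $v'$ found in item 3, and its weight is doubled.

Each new frontier starts with weight $1$. Suppose it stays unchanged for $s$ epochs, of which $\lambda$ are light for $\varphi$. Then $2^\lambda(1-\delta)^s\le2/\delta^2$, so $\lambda\le\log_2(2/\delta^2)+2\delta s$.

There are at most $K$ successive frontiers. Including the epochs in which the frontier advances, the number of light epochs is at most

$$K\big(1+\log_2(2/\delta^2)\big)+2\delta\tau\le K/\delta+2\delta\tau\le3\delta J.$$

Every other epoch has total charge at least $\frac12-2\delta$. This proves (11).

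*Step 5: Decoding.* Call a strategy of client $n$ *consistent* if its total charge over the $J$ epochs is at most $\epsilon_n(J+1)$. The true strategies are consistent, because $T$ rounds are shorter than $J+1$ epochs. The server outputs the path of any profile of consistent strategies. It remains to show that all such profiles have the same path.

Suppose not. Consistency is a separate condition for each client. By changing one strategy at a time, we obtain consistent profiles $\varphi,\varphi'$ that differ only at one client $n$ and have different paths. Let $v$ be the last common node of these paths. Then $\varphi_n(v)\ne\varphi_n'(v)$.

Let $\tau+1$ be the first epoch with $v\in P$, and set $\tau=J$ if there is none. Let $X$ be the combined charge of $\varphi_n$ and $\varphi_n'$ in the first $\tau$ epochs, and let $X'$ be their combined charge afterwards. Put $S=(J+1)\sum_{j\ne n}\epsilon_j$.

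After $\tau$ epochs no child of $v$ belongs to $V$, so (11) applies to both profiles. Hence

$$X+2S\ge\tau-8\delta J. \tag{12}$$

If $\tau<J$, the two reports differ in epoch $\tau+1$. By Step 1, the two messages differ in all but at most $\delta J$ of the last $J-\tau$ epochs. Lemma 1(a) gives

$$X'\ge\tfrac23(J-\tau)-4\delta J, \tag{13}$$

which also holds when $\tau=J$. Adding (12) to $3/2$ times (13), and using consistency, yields

$$(1-14\delta)J\le\tfrac32(X+X')+2S\le\Big(3\epsilon_n+2\sum_{j\ne n}\epsilon_j\Big)(J+1)\le(\Gamma+\delta)J.$$

Thus $1-\Gamma\le15\delta$, contradicting the choice of $\delta$. ∎

## Appendix C: Proof of Theorem 2

Put $\Phi=\frac1N\sum_n\epsilon_n(\mathcal D_n+\mathcal D_1)$. We show that $\|\nabla F(\hat{\boldsymbol w})\|\le C(g+\Phi)$. As before, if the chosen $K$ is less than $2$, the output $\boldsymbol w^0$ suffices.

*Case 1: $\epsilon_1\ge1/96$.* Run the scheme of Theorem 1 on link 1 alone, with $\boldsymbol d^k=\boldsymbol h_1^k$. Lemma 2 applies with $3\epsilon_1$ in place of $\Gamma$. By (4) and Lemma 4, each estimate with $k\in I$ is within $g+2\mathcal D_1$ of $\nabla F(\boldsymbol w^k)$. By (5), the output has gradient norm at most $\frac32g+4(g+2\mathcal D_1)$. Since $\mathcal D_1\le96\Phi$, (7) follows.

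*Case 2: $\epsilon_1<1/96$.* We protect client 1 by rewinding, a standard device in interactive coding [13], and use its tracker as a clipping center, in the spirit of [22].

Put $r_n=g+2\mathcal D_1+\mathcal D_n$. Define $\boldsymbol d^k$ by projecting each $\boldsymbol h_n^k$ onto the ball of radius $r_n$ around $\boldsymbol h_1^k$ and then averaging over $n$. If all symbols of client 1 are correct, this ball contains $\nabla F_n(\boldsymbol w^k)$ for $k\in I$. In that case,

$$\|\boldsymbol d^k-\nabla F(\boldsymbol w^k)\|\le\frac1N\sum_n\min\big\{\|\boldsymbol h_n^k-\nabla F_n(\boldsymbol w^k)\|,\,2r_n\big\}. \tag{14}$$

The Gilbert–Varshamov bound gives, for every length $\ell$, a binary code with at least $2^{\ell/8}$ words and minimum distance greater than $\ell/4$. Nearest-codeword decoding fails only if more than $\ell/8$ bits are flipped.

Let an epoch now consist of $\ell_0=\lceil32Z/B\rceil$ rounds. It can carry one symbol of $\mathcal A\cup\{\text{pop}\}$ in such a code. Take $K=\lfloor T/(6\ell_0)\rfloor$, so that $T\le12K\ell_0$.

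*Training.* During the first $4K$ epochs, the server keeps a stack of symbol tuples. The stack determines the trackers and, through (3), the current model. Each client sends its correct next symbol for the current stack, except that client 1 sends "pop" if the stack contains an incorrect symbol of its own. If the server decodes "pop" on link 1, it removes the top tuple, if any. Otherwise it pushes the decoded tuple.

Link $n$ is decoded wrongly in at most $96\epsilon_nK$ epochs. For link 1, this is at most $K$.

Consider the length of the longest stack prefix in which all symbols of client 1 are correct, minus the number of entries above that prefix. This quantity increases by $1$ when link 1 is decoded correctly and decreases by at most $1$ otherwise. It therefore ends at $2K$ or more. Keep the first $2K$ entries.

In these entries, all symbols of client 1 are correct. Each entry was pushed in a different epoch, at a time when the stack consisted exactly of the entries now below it. Hence at most $96\epsilon_nK$ symbols of client $n$ are incorrect. By (4) and (14),

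$$\frac1K\sum_{k\in I}\|\boldsymbol d^k-\nabla F(\boldsymbol w^k)\|\le\frac32g+\frac1N\sum_n7\cdot96\epsilon_n\cdot2r_n\le C(g+\Phi).$$

By (5), some $\boldsymbol w^k$ with $k\in I$ has gradient norm at most $C(g+\Phi)$.

*Selection.* The models $\boldsymbol w^1,\dots,\boldsymbol w^{2K}$ are now fixed. Each client computes a new tracker along them, using only correct symbols. It sends all $2K$ symbols as one codeword over the next $2K\ell_0$ rounds.

Decoding can fail on link $n$ only if $\epsilon_n>1/48$, so it succeeds on link 1. The server forms clipped estimates from the new trackers. By (4) and (14), for every $k\in I$ their error is at most

$$\frac32g+\frac1N\sum_n48\epsilon_n\cdot2r_n\le C(g+\Phi).$$

Outputting the $\boldsymbol w^k$, $k\in I$, whose new estimate has the smallest norm proves (7). ∎

## Appendix D: Proof of Theorem 3

We embed pointer chasing [23] in the losses and disable the links in turn, in the spirit of the black-box arguments of [14], [15]. When needed, the last phase uses Berlekamp's three-message attack [9]. Translate coordinates so that $\boldsymbol w^0=0$, and put $\sigma=\sum_n\epsilon_n$.

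*Step 1: Groups and phases.* We form $k$ disjoint groups of $m$ clients each, with numbers $\alpha_j$ satisfying $\sum_j\alpha_j>1$.

*Case A: $\sigma>1/2$.* Order the BERs decreasingly. Take $m=\max\{1,\lfloor\sigma\rfloor\}$ and $k=\lfloor N/m\rfloor$. Group $j$ consists of clients $(j-1)m+1,\dots,jm$, and $\alpha_j=2\epsilon_{jm}$. If $m=1$, then $\sum_j\alpha_j=2\sigma>1$. Otherwise $\sigma\ge m$, and

$$\sum_j\alpha_j\ge\frac2m\sum_{n\ge m}\epsilon_n\ge\frac2m\Big(\sigma-\frac{m-1}2\Big)>1.$$

*Case B: $\sigma\le1/2$.* Take $m=1$ and $k=N$, with client $N$ having the largest BER. Put $\alpha_j=2\epsilon_j$ for $j<N$ and $\alpha_N=3\epsilon_N$. Then $\sum_j\alpha_j=\Gamma>1$.

In both cases, $m/N\ge\bar\epsilon/2$ and $k\le\nu$. Fix $\xi>0$ with $(1-\xi)\sum_j\alpha_j>1$. For large $T$, split the rounds into $k$ consecutive, possibly empty, phases of lengths $T_j\le(1-\xi)\alpha_jT$.

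In phase $j$, group $j$ *fades*: each of its bits is flipped independently with probability $1/2$. All other links are error-free. The only exception is the last phase of Case B, described in Step 4.

On each link that fades, the expected number of flips is at most $1-\xi$ times its budget. By Hoeffding's inequality, the probability that any fade exceeds a budget is at most $1/100$ for $T\ge T_0$. We analyze this ideal process. The actual process suppresses flips beyond a budget, so it is admissible and agrees with the ideal process whenever no budget is exceeded.

*Step 2: Losses.* Put $d=\lfloor Z/k\rfloor$ and $M=2^d$. The hypothesis on $Z$ gives $M\ge10^4N^3BT$. Group $j$ holds a table $\pi_j:\{1,\dots,M\}\to\{1,\dots,M\}$. Define the pointers $p_0=1$ and $p_j=\pi_j(p_{j-1})$.

By volume comparison, the unit ball of $\mathbb R^d$ contains points $\boldsymbol u_1,\dots,\boldsymbol u_M$ at mutual distances at least $1/2$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/8]$, vanishes on $[1/4,\infty)$, and satisfies $|\chi'|\le16$. Put $R_j=8\cdot64^{k-j}$ and, for $j\ge2$,

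$$G_j(\boldsymbol x)=R_j\sum_{i=1}^M\chi\big(\|\boldsymbol x/R_{j-1}-\boldsymbol u_i\|\big)\,\boldsymbol u_{\pi_j(i)}.$$

At most one summand is nonzero at any point. Thus $G_j$ is $\frac14$-Lipschitz. Its second derivative is bounded in operator norm by an absolute constant, because $\chi$ is constant near zero.

Split $kd$ coordinates of $\boldsymbol z\in\mathbb R^Z$ into blocks $\boldsymbol z_1,\dots,\boldsymbol z_k$, and define

$$\boldsymbol r_1=\boldsymbol z_1-R_1\boldsymbol u_{p_1},\qquad\boldsymbol r_j=\boldsymbol z_j-G_j(\boldsymbol z_{j-1})\ \ (j\ge2),\qquad f_j(\boldsymbol z)=\sqrt{1+\|\boldsymbol r_j\|^2}-1.$$

The function $f_j$ depends on no table other than $\pi_j$. It satisfies $f_j\ge0$, $f_j(0)\le64^k$ and $\|\nabla f_j\|\le5/4$. Its gradient is $L_0$-Lipschitz for an absolute constant $L_0$.

If some $\|\boldsymbol r_j\|>1$, the $j$-th block of $\nabla\sum_if_i$ has norm at least $1/\sqrt2-1/4>2/5$. If all $\|\boldsymbol r_j\|\le1$, induction using $1\le R_j/8$ gives $\|\boldsymbol z_j-R_j\boldsymbol u_{p_j}\|\le1$ for every $j$. In that case $8\boldsymbol u_{p_k}$ is the unique point among the $8\boldsymbol u_i$ nearest to $\boldsymbol z_k$.

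Give each client in group $j$ the loss

$$F_n(\boldsymbol w)=\frac{a^2L_0}{L}f_j\Big(\frac{L\boldsymbol w}{aL_0}\Big),\qquad a^2=\min\Big\{\frac{4\mathcal D^2}{25},\frac{L\Delta}{L_064^k}\Big\},$$

and give the remaining clients the zero loss. Assumptions 1 and 2 hold with $\underline F=0$. Assumption 3 holds because every gradient has norm at most $\mathcal D/2$.

Apply the nearest-point rule to $\boldsymbol z=L\hat{\boldsymbol w}/(aL_0)$ to obtain a guess $\hat p$ of $p_k$. We have shown that

$$\hat p\ne p_k\quad\Longrightarrow\quad\|\nabla F(\hat{\boldsymbol w})\|\ge\frac{2am}{5N}\ge\frac{a\bar\epsilon}5. \tag{15}$$

*Step 3: The last pointer stays hidden.* Fix the random bits of the scheme, and draw all table entries independently and uniformly. Let $Y^j$ be everything received in the first $j$ phases, and let $\pi_{-j}$ denote all tables except $\pi_j$.

A faded link outputs fresh uniform bits. Each other link outputs bits determined by the earlier transcript and at most one table. Hence, up to the end of any fading phase, the likelihood of a transcript factors over the tables. The tables are therefore conditionally independent given that transcript.

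Let $\beta_j$ be the expected total variation distance between the law of $p_j$ given $(Y^{j-1},\pi_{-j})$ and the uniform law. Then $\beta_1=0$.

If phase $j$ is a fade, $Y^j$ is generated from $(Y^{j-1},\pi_{-j})$ and independent randomness. By convexity, the law of $p_j$ given $Y^j$ is then also within $\beta_j$ of uniform on average.

For $j<k$, let $t(y,i)\in[0,1]$ be the total variation distance from uniform of $\pi_{j+1}(i)$ given $Y^j=y$. Conditional independence and the preceding observation give

$$\beta_{j+1}=\mathbb E\,t(Y^j,p_j)\le\beta_j+\frac1M\sum_i\mathbb E\,t(Y^j,i).$$

The table entries are initially independent, so their mutual informations with $Y^j$ sum to at most the entropy of $Y^j$, which is at most $NBT$ bits. Pinsker's and Jensen's inequalities bound the last term by $\sqrt{NBT/M}$. Thus

$$\beta_k\le k\sqrt{NBT/M}\le1/100. \tag{16}$$

*Step 4: The guess fails.* In Case A, the last phase is also a fade. Therefore $\Pr(\hat p=p_k)\le1/M+\beta_k\le2/100$. With probability at least $0.97$, the guess is wrong and no budget is exceeded.

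In Case B, condition on $(Y^{k-1},\pi_{-k})$ and draw two further independent copies of $\pi_k$ from its conditional law. Put the three tables in uniformly random order. The position of the true table is uniform, even given the ordered triple and the conditioning. By (16), the three resulting values of $p_k$ are distinct except with probability at most $3(1/M+\beta_k)\le6/100$.

Let $E=\lfloor\epsilon_NBT\rfloor$. For large $T$, the last phase has at most $3E$ bit positions on link $N$. At each position, each of the three tables prescribes a bit. For each table, count its disagreements with the bits delivered in this phase.

Deliver the majority bit while all three counts are at most $E$. At most one count increases per position. If a count reaches $E+1$, discard that table. From then on, deliver the bit prescribed by whichever remaining table has the larger count, breaking ties by the order. The two remaining counts always sum to at most $3E-(E+1)=2E-1$, and only a smallest one can increase. Hence neither exceeds $E$.

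The transcript, and thus $\hat p$, does not depend on which of the three tables is true. At least two tables stay within budget. When the three pointers are distinct, $\hat p$ is wrong for at least one of those two. So the guess is wrong and no budget is exceeded with probability at least $0.94/3-0.01>1/4$.

In both cases, (15) gives $\mathbb E\|\nabla F(\hat{\boldsymbol w})\|^2\ge a^2\bar\epsilon^2/100$ for the actual process. Average over the random bits of the scheme, and then fix tables for which this bound still holds. Since $k\le\nu$, (8) follows. In Case A, the flips use only their own independent randomness, which proves the last assertion. ∎

## References

[1] O. M. Kandelusy, C. G. Brinton, and T. Kim, "Distributed quantized transmission and fusion for federated machine learning." Full version: doi:10.13140/RG.2.2.20497.81762.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

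[3] L. Qu, Y. Mao, S. Song, and C.-Y. Tsui, "Energy-efficient channel decoding for wireless federated learning: Convergence analysis and adaptive design," arXiv:2407.13703, 2024.

[4] H. Xiao, W. Kang, and N. Liu, "Polar code based federated learning: Convergence analysis and resource allocation," arXiv:2608.13961, 2026.

[5] R. Zhang and W. Mou, "Federated learning over physical channels: Adaptive algorithms with near-optimal guarantees," arXiv:2509.02538, 2025.

[6] Y. Allouah *et al.*, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," arXiv:2302.01772, 2023.

[7] B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, "Robust distributed optimization with randomly corrupted gradients," arXiv:2106.14956, 2021.

[8] R. Dorfman, N. Yehya, and K. Y. Levy, "Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers," arXiv:2402.02951, 2024.

[9] E. R. Berlekamp, "Block coding with noiseless feedback," Ph.D. dissertation, MIT, 1964.

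[10] J. Spencer and P. Winkler, "Three thresholds for a liar," *Combinatorics, Probability and Computing*, vol. 1, 1992.

[11] M. Gupta, V. Guruswami, and R. Y. Zhang, "Binary error-correcting codes with minimal noiseless feedback," arXiv:2212.05673, 2022.

[12] M. Gupta and R. Y. Zhang, "List decoding bounds for binary codes with noiseless feedback," arXiv:2410.01951, 2024.

[13] K. Efremenko, R. Gelles, and B. Haeupler, "Maximal noise in interactive communication over erasure channels and channels with feedback," *IEEE Transactions on Information Theory*, vol. 62, 2016.

[14] A. Jain, Y. T. Kalai, and A. Lewko, "Interactive coding for multiparty protocols," in *Proc. ITCS*, 2015.

[15] W. M. Hoza and L. J. Schulman, "The adversarial noise threshold for distributed protocols," arXiv:1412.8097, 2014.

[16] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269, 2019.

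[17] P. Richtárik, I. Sokolov, and I. Fatkhullin, "EF21: A new, simpler, theoretically better, and practically faster error feedback," in *Proc. NeurIPS*, 2021.

[18] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *Journal of Computer and System Sciences*, vol. 55, 1997.

[19] M. Ghaffari and B. Haeupler, "Optimal error rates for interactive coding II: Efficiency and list decoding," in *Proc. FOCS*, 2014.

[20] L. J. Schulman, "Coding for interactive communication," *IEEE Transactions on Information Theory*, vol. 42, 1996.

[21] E. Emamjomeh-Zadeh, D. Kempe, and V. Singhal, "Deterministic and probabilistic binary search in graphs," in *Proc. STOC*, 2016.

[22] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *Proc. ICML*, 2021.

[23] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, vol. 22, 1993.
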